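# Risk Consistency of Relative Regression on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel relative regression estimator is derived from the mean squared relative error (MSRE). We determine when its own MSRE converges to the minimum. Let $\mathcal M$ be a complete $d$-dimensional Riemannian manifold with positive injectivity radius and sectional curvature bounded above. Take a nonincreasing compactly supported kernel and bandwidths with $h_n\to0$ and $nh_n^d\to\infty$. For $0<a<\infty$ and $b\ge2$, the estimator is consistent for every law with $\mathbb EY^a+\mathbb EY^{-b}<\infty$ if and only if three conditions hold: $1/a+1/b\le1/2$, the manifold is uniformly doubling at small scales, and its volume density satisfies a Nagata-type inequality. The third condition disappears when Pelletier's volume correction is omitted. We give an explicit surface on which this correction destroys consistency. For a closed manifold, a design density bounded above and away from zero, and $nh_n^d/\log n\to\infty$, the exact condition for consistency in probability is $\liminf n^{1-2/b}h_n^{2d/a}>0$.

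**Keywords**— Riemannian manifolds, Relative regression, Universal consistency, Volume density, Nagata dimension.

# 1 Introduction

A regression estimator derived from a loss function should eventually predict as well as possible under that loss. For least squares in Euclidean space, kernel estimators do so for every distribution with a square integrable response. This was proved by [Devroye and Wagner, 1980] and [Spiegelman and Sacks, 1980], following [Stone, 1977].

On closed Riemannian manifolds, [Pelletier, 2005, Pelletier, 2006] introduced kernel estimators whose weights are divided by the volume density. Recent work on smoothing over manifolds includes [Bae and Polonik, 2026] and [Im and Jeon, 2026]. [Aggarwal et al., 2026] proved mean square consistency of kernel regression for compactly supported metric-space predictors. For nearest neighbor rules, [Collins et al., 2020] related universal consistency to the Nagata dimension. [Györfi et al., 2026] constructed a metric space on which nearest neighbor classification is universally consistent, while regression diverges for a response with all moments finite.

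For positive responses, [Park and Stefanski, 1998] identified the predictor with the smallest mean squared relative error (MSRE), and [Jones et al., 2008] estimated it by kernel smoothing. Among the extensions is the censored case of [Bouhadjera et al., 2019]. [Khardani and Samir, 2020] combined relative regression with Pelletier's weights. They obtained uniform rates on compact sets and asymptotic normality under smoothness assumptions, and they recommend the method for data with outliers and incomplete spatial coverage.

Local results do not show that the MSRE of the estimator tends to the minimum. Where data are scarce, a large response can determine the estimate at a place where a very small response has not yet been observed. The loss there is essentially the squared ratio of the two. The closest risk consistency theorem we know for a relative loss is that of [de Myttenaere et al., 2016]. It concerns empirical risk minimization under the absolute percentage error, with responses bounded away from zero.

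In this paper we ask for which manifolds and moment classes the estimator of Khardani and Samir attains the minimal MSRE. We work under their geometric hypotheses, a positive injectivity radius and an upper curvature bound, and use nonincreasing compactly supported kernels. In this setting the answer is a necessary and sufficient condition. The moments of $Y$ and of $1/Y$ trade off against each other, and four of each is exactly enough. The geometry enters through doubling and through a Nagata-type condition, which bears on the volume density rather than on the distance. The same two geometric conditions characterize universal $L^q$ consistency, $1<q<\infty$, of Pelletier's classical estimator. For densities bounded above and away from zero on a closed manifold, we find a second sharp threshold, involving the dimension and the bandwidth.

Section 2 fixes the geometry and the estimators. Section 3 states the results, and Section 4 applies them to spheres and to a negatively curved surface. The proofs are in Section 5.

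# 2 Preliminaries and estimators

## 2.1 Geometric background

Let $(\mathcal M,g)$ be a smooth, connected, complete Riemannian manifold without boundary, of dimension $d$. Write $d_g$ for its distance and $B(x,t)$ for closed balls. Suppose that the injectivity radius is positive and that the sectional curvature is at most $\kappa\ge0$. Fix $\rho_0\in(0,1]$ smaller than the injectivity radius, with $\sqrt\kappa\,\rho_0\le1/10$.

For $d_g(x,z)\le\rho_0$, the volume density $\theta(x,z)$ is the Jacobian of $\exp_x$ at $\exp_x^{-1}z$. It is continuous and symmetric [Besse, 1978, Chapter 6]. Günther's inequality gives $\theta\ge1.01^{-d}$.

We need two other consequences of the standard comparison theorems [Chavel, 2006, Jost, 2011]. By Rauch's theorem, for $0<\lambda\le1$ the map $\exp_zv\mapsto\exp_z(\lambda v)$ has differential of norm at most $1.01\lambda$ on $B(z,\rho_0)$. Hence

$$
d_g(\exp_z\lambda v,\exp_z\lambda w)\le1.01\,\lambda\,d_g(\exp_zv,\exp_zw),\qquad \|v\|,\|w\|\le\rho_0/2. \tag{1}
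$$

By Hessian comparison, the Hessian of $\frac12d_g(\cdot,y)^2$ is at least $0.99\,g$ on $B(y,\rho_0)$. So if $u,u',y$ are within $\rho_0/2$ of one another and $z$ is the midpoint of $u$ and $u'$, then

$$
d_g(z,y)^2\le\tfrac12d_g(u,y)^2+\tfrac12d_g(u',y)^2-\tfrac{0.99}4d_g(u,u')^2. \tag{2}
$$

## 2.2 Model and the estimator

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. with law $P$ on $\mathcal M\times(0,\infty)$, and let $\mu$ be the law of $X$. When $\mathbb EY^{-2}<\infty$, the MSRE

$$R(\hat r)=\int\big(1-\hat r(x)/y\big)^2P(dx,dy)$$

is minimized by $r(x)=\mathbb E[Y^{-1}|X=x]\,/\,\mathbb E[Y^{-2}|X=x]$. Conditioning on $X$ gives $\mathbb E[r(X)^2Y^{-2}]\le1$ and

$$
\Delta(\hat r):=R(\hat r)-R(r)=\int\big(\hat r(x)-r(x)\big)^2y^{-2}\,P(dx,dy).
$$

The estimator of [Khardani and Samir, 2020] is

$$
r_n(x)=\frac{\sum_{i=1}^nk_{h_n}(x,X_i)Y_i^{-1}}{\sum_{i=1}^nk_{h_n}(x,X_i)Y_i^{-2}},\qquad k_h(x,z)=\frac{K(d_g(x,z)/h)}{\theta(x,z)},
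$$

where $k_h(x,z)=0$ if $d_g(x,z)>h$, and $0/0=0$. The *uncorrected* estimator $r_n^0$ is obtained by replacing $\theta$ with $1$.

Put $w_i(x)=k_{h_n}(x,X_i)/\sum_jk_{h_n}(x,X_j)$. Pelletier's classical estimator is $m_n=\sum_iw_iY_i$. When some weight is positive, two applications of Jensen's inequality give $r_n\le(\sum_iw_i/Y_i)^{-1}\le m_n$. Thus, in all cases,

$$0\le r_n\le m_n. \tag{3}$$

We call $r_n$ *consistent in mean* if $\mathbb E\Delta(r_n)\to0$, and *consistent in probability* if $\Delta(r_n)\to0$ in probability. It *diverges* if $\Delta(r_n)\to\infty$ in probability along a deterministic subsequence.

For $0<a\le\infty$ and $2\le b\le\infty$, let $\mathcal P(a,b)$ be the class of laws with $\|Y\|_a<\infty$ and $\|1/Y\|_b<\infty$. Consistency on a class means consistency for each of its members.

# 3 Assumptions and main results

**Assumption H1.** $\mathcal M$ is complete, with positive injectivity radius and sectional curvature bounded above.

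**Assumption H2.** $K:[0,\infty)\to[0,\infty)$ is nonincreasing, positive on $[0,1)$ and zero on $(1,\infty)$. We write $K_+=K(0)$ and $K_-=K(1/2)$.

**Assumption H3.** $h_n\to0$ and $nh_n^d\to\infty$. Discarding finitely many terms, we take $h_n\le\rho_0/4$.

Our characterization involves two further properties of $\mathcal M$.

**(D)** There are $\rho>0$ and an integer $D$ such that every ball of radius $t\le\rho$ is covered by $D$ sets of diameter at most $t/2$.

**(N)** There are $\rho\in(0,\rho_0/2]$ and an integer $N\ge2$ such that, for every $z$ and all $x_1,\dots,x_N\in B(z,\rho)$, some pair $i\ne j$ satisfies

$$\theta(x_i,x_j)\le N\max\{\theta(x_i,z),\theta(x_j,z)\}.$$

### Discussion of the assumptions.

H1 is the condition under which the bandwidth restriction of [Khardani and Samir, 2020] can be met. H2 covers the uniform, Epanechnikov and quartic kernels. We assume no smoothness of $r$, and the law of $X$ is arbitrary until Theorem 3.3.

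Property (N) has the form of the definition of finite Nagata dimension, with $\theta$ in place of the distance and with a constant factor allowed. It holds whenever $\theta$ is bounded on $\{d_g\le\rho_0\}$.

Property (D) holds whenever $\operatorname{vol}B(x,t)\le Ct^d$ for all $x$ and small $t$, by Günther's lower bound and a packing argument. It fails on a Hadamard surface whose curvature tends to $-\infty$ at infinity.

By Bishop's inequality, H1 and a lower Ricci bound imply both properties. This covers closed manifolds, Euclidean and hyperbolic spaces, and positive definite matrices with the affine-invariant metric. We do not know whether (N) implies (D).

**Theorem 3.1** *Assume H1–H3 and let $2\le b\le\infty$.*

1. *Both $r_n$ and $r_n^0$ are consistent in mean on $\mathcal P(\infty,b)$.*

2. *For $0<a<\infty$, the following are equivalent:*
   - *(i) $r_n$ is consistent in mean on $\mathcal P(a,b)$;*
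   - *(ii) $r_n$ is consistent in probability on $\mathcal P(a,b)$;*
   - *(iii) $\dfrac1a+\dfrac1b\le\dfrac12$, and $\mathcal M$ satisfies (D) and (N).*

   *The same equivalence holds for $r_n^0$, with (N) deleted.*

3. *Suppose that (D) or (N) fails. For every $\Phi:[1,\infty)\to[0,\infty)$, there is a law with $Y\ge1$ and $\mathbb E\Phi(Y)<\infty$ for which $r_n$ diverges. Under this law, $X$ has a density and $Y$ is a function of $X$. If (D) fails, the same statement holds for $r_n^0$.*

So the volume correction never enlarges the family of classes $\mathcal P(a,b)$ on which the estimator is consistent. Section 4.2 shows that it can shrink this family. The proof also settles the classical case.

**Corollary 3.2** *Assume H1–H3 and let $1<q<\infty$. Then $\mathbb E\,|m_n(X)-\mathbb E[Y|X]|^q\to0$ for every law on $\mathcal M\times\mathbb R$ with $\mathbb E|Y|^q<\infty$ if and only if (D) and (N) hold. Without the volume correction, the condition is (D) alone.*

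A well-spread design lowers the moment threshold but does not remove it.

**Theorem 3.3** *Let $\mathcal M$ be closed. Assume H2, H3 and $nh_n^d/\log n\to\infty$. Fix a design $\mu$ whose density is bounded above and away from zero. Let $0<a<\infty$ and $2\le b\le\infty$. Then $r_n$ is consistent in probability for every law in $\mathcal P(a,b)$ with marginal $\mu$ if and only if*

$$\liminf_{n\to\infty}\ n^{1-2/b}\,h_n^{2d/a}>0. \tag{4}$$

*It is consistent in mean for all these laws if and only if (4) holds and $a\ge2$. Both statements also hold for $r_n^0$.*

These results concern convergence in mean and in probability. We make no claim about rates or almost sure consistency.

# 4 Applications

## 4.1 Spheres

Let $X$ be uniform on $\mathbb S^d$, and take the bandwidth $h_n=(\log n/n)^{1/(d+4)}$ of [Khardani and Samir, 2020, Corollary 3.2]. Condition (4) becomes

$$\frac d{d+4}\cdot\frac1a+\frac1b\le\frac12.$$

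The asymptotic variance of $r_n$ involves fourth inverse moments, so $b=4$ is a natural case. The condition is then $a\ge4d/(d+4)$.

In particular, with this design and bandwidth, $\mathbb EY^2+\mathbb EY^{-4}<\infty$ guarantees consistency exactly when $d\le4$. For $d\ge5$, the relative estimator needs a lighter upper tail to attain its minimal risk than the least squares estimator needs to attain its own.

## 4.2 A surface on which the volume correction destroys consistency

On $\mathbb R^2$, with coordinates $(s,t)$, consider

$$g=dt^2+\phi(s,t)^2ds^2,\qquad\phi(s,t)=1+\sqrt{t^2+e^{-2s}}-e^{-s}. \tag{5}$$

**Proposition 4.1** *The metric (5) is complete and negatively curved, and has infinite injectivity radius. It satisfies (D) but not (N).*

On this surface, under H2 and H3, $r_n^0$ is consistent whenever $\mathbb EY^4+\mathbb EY^{-4}<\infty$. In contrast, $r_n$ diverges for a noiseless response with $Y\ge1$ and $\mathbb Ee^Y<\infty$.

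The curvature concentrates along the axis $t=0$ as $s\to\infty$. The correction makes points on the axis give negligible weight to one another, so a single observation off the axis can determine all their predictions.

# 5 Proofs and auxiliary results

The letters $c,C$ denote positive constants, independent of $n$ and of the truncation level $L$. The proofs are written for $r_n$. They apply to $r_n^0$ on replacing $\theta$ by $1$ in the weights and in (N), which makes (N) automatic.

The three lemmas below assume H1–H3 and are proved in the appendix. For $F=F(X,Y)$ we write $F_i=F(X_i,Y_i)$. Lemmas 1 and 2 allow real-valued $Y$.

**Lemma 1** *Let $\bar k_n(x)=\mathbb Ek_{h_n}(x,X_1)$. For integrable $F$,*

$$A_nF(X):=\frac{\sum_ik_{h_n}(X,X_i)F_i}{n\bar k_n(X)}\longrightarrow\mathbb E[F|X]\quad\text{in probability.}$$

**Lemma 2** *Under (D) and (N), for each $1<q<\infty$ there is $C$ such that, for all large $n$ and all $F\in L^q$,*

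$$\Big\|\sum_iw_i(X)F_i\Big\|_q\le C\|F\|_q.$$

For $N\ge2$, call a family of nonempty open sets $U_0,\dots,U_N$ an *$(h,N)$-star* if

$$k_h(x,z)>Nk_h(x,x')\qquad\text{for } z\in U_0,\ x\in U_i,\ x'\in U_j,\quad i,j\ge1,\ i\ne j. \tag{6}$$

The union of these sets has diameter at most $2h$, and $U_0$ is disjoint from the others.

**Lemma 3** *If (D) or (N) fails, then for every $h\le\rho_0/4$, every $N\ge2$ and every compact set $S$, there is an $(h,N)$-star disjoint from $S$.*

### Proof of Theorem 3.1.

*Step 1: truncation.* Since $r_n=A_n(Y^{-1})/A_n(Y^{-2})$, Lemma 1 gives $r_n(X)\to r(X)$ in probability. For $L>0$ and events $\Omega_n$ determined by the sample,

$$
\mathbb E[\Delta(r_n);\Omega_n]^{1/2}\le\Big\|\frac{r_n(X)\wedge L-r(X)\wedge L}Y\Big\|_2+\Big\|\frac{(r(X)-L)_+}Y\Big\|_2+\Big\|1_{\Omega_n}\frac{(r_n(X)-L)_+}Y\Big\|_2 .
$$

The first term tends to zero with $n$, by domination by $L/Y\in L^2$. The second tends to zero with $L$, since $r(X)/Y\in L^2$. Therefore $\mathbb E[\Delta(r_n);\Omega_n]\to0$ as soon as

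$$\lim_{L\to\infty}\limsup_{n\to\infty}\ \mathbb E\big[(r_n(X)-L)_+^2Y^{-2};\Omega_n\big]=0. \tag{7}$$

*Step 2: sufficiency.* Take $\Omega_n$ to be the whole space. If $Y$ is bounded, (7) follows from (3). This proves part 1.

Under (iii) we have $a\ge2$. By (3) and convexity, $(r_n-L)_+\le\sum_iw_i(Y_i-L)_+$. Hölder's inequality and Lemma 2 give

$$\|(r_n(X)-L)_+/Y\|_2\le C\,\|(Y-L)_+\|_a\,\|1/Y\|_b.$$

This proves (7), so (iii) implies (i). Clearly (i) implies (ii).

*Step 3: the moment condition is necessary.* Suppose that $\gamma:=2/a+2/b-1>0$. Fix pairwise disjoint balls $B(p_j,\delta_j)$, $j\ge0$. For $j\ge1$ and $n=n_j$, put

$$T_j=(2^{-j}n/j)^{1/a},\qquad t_j=(2^{-j}jn)^{-1/b}.$$

Then $T_j^2/(t_j^2jn)=c_jn^\gamma$, where $c_j>0$ does not depend on $n$. We can therefore choose increasing $n_j$ such that

$$2h_n\le\delta_j,\qquad2j/n\le2^{-j},\qquad T_j\ge2,\qquad t_j\le1,\qquad T_j^2/(t_j^2jn)\ge j. \tag{8}$$

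Take disjoint open balls $U_j,V_j\subset B(p_j,h_{n_j}/4)$. Spread mass $j/n_j$ uniformly on $U_j$, with $Y=T_j$. Spread mass $1/(jn_j)$ uniformly on $V_j$, with $Y=t_j$. Put the remaining mass uniformly on $B(p_0,\delta_0)$, with $Y=1$.

Then $\mathbb EY^a\le2$. Also $\mathbb EY^{-b}\le2$ if $b<\infty$, and $Y\ge1$ if $b=\infty$. Since $Y$ is a function of $X$, we have $r(X)=Y$.

With probability at least $1-e^{-j}-1/j$, the first $n_j$ observations meet $U_j$ and miss $V_j$. On this event $r_{n_j}=T_j$ throughout $V_j$, so

$$\Delta(r_{n_j})\ge\frac{(T_j/t_j-1)^2}{jn_j}\ge\frac j4. \tag{9}$$

Thus $r_n$ diverges.

*Step 4: proof of part 3.* Put $T_j=4^j$ for $j\ge1$. Choose increasing $n_j$ such that $\pi_j=j/n_j$ satisfies $\pi_j(1+\Phi(T_j))\le2^{-j-1}$, and set $N_j=n_jT_j^2$. By Lemma 3, we may successively choose $(h_{n_j},N_j)$-stars $(U_{j,i})_{0\le i\le N_j}$ at distance more than $1$ from one another.

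Define $P$ as the mixture of the following components.

- Component $(j,0)$ has mass $\pi_j$. Under it, $X$ is uniform on $U_{j,0}$ and $Y=T_j$.
- Component $(j,i)$, for $1\le i\le N_j$, has mass $(2^{-j}-\pi_j)/N_j$. Under it, $X$ is uniform on $U_{j,i}$ and $Y=1$.

Then $X$ has a density, $Y=r(X)\ge1$, and $\mathbb E\Phi(Y)\le\Phi(1)+1$.

With probability at least $1-e^{-j}$, component $(j,0)$ is drawn among the first $n_j$ observations. Work on this event. At least $N_j/2$ of the components $(j,i)$ are not drawn, and their total mass is at least $2^{-j-2}$.

Fix $x\in U_{j,i}$ for such an $i$. Let $W_0>0$ and $W_1$ be the total weights at $x$ of the observations with responses $T_j$ and $1$, respectively. The other stars contribute nothing. By (6), $W_1\le n_jW_0/N_j=W_0T_j^{-2}$. Hence

$$r_{n_j}(x)=\frac{W_0T_j^{-1}+W_1}{W_0T_j^{-2}+W_1}\ge\frac{T_j}2. \tag{10}$$

It follows that $\Delta(r_{n_j})\ge2^{-j-2}(4^j/2-1)^2\to\infty$, which proves part 3. Taking $\Phi(y)=y^a$ and using Step 3 shows that (ii) implies (iii). ∎

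### Proof of Corollary 3.2.

For bounded $Y$, apply Lemma 1 to $m_n=A_nY/A_n1$ and use dominated convergence. Under (D) and (N), Lemma 2 and conditional Jensen's inequality extend the result to $Y\in L^q$ by truncation.

If (D) or (N) fails, use the law of Step 4 with $\Phi(y)=y^q$. By (3) and (10), the integrated $q$-th power error of $m_{n_j}$ is at least $2^{-j-2}(4^j/2-1)^q$ with probability at least $1-e^{-j}$. ∎

### Proof of Theorem 3.3.

Write $h=h_n$ and $\tau_n=h^{-2d/a}n^{2/b-1}$. Condition (4) says that $\tau_n$ is bounded.

*Sufficiency.* If $1/a+1/b\le1/2$, Theorem 3.1 applies. So assume that $\gamma=2/a+2/b-1>0$.

Partition $\mathcal M$ into the Voronoi cells $A$ of a maximal $h/4$-separated set. Let $A^*$ be the closed $h$-neighborhood of $A$. There are $O(h^{-d})$ cells, each of diameter at most $h/2$, and $\mu(A)\asymp\mu(A^*)\asymp h^d$. Each point lies in a bounded number of the sets $A^*$. For $x\in A$ we have $c1_A\le k_h(x,\cdot)\le C1_{A^*}$. Set

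$$\nu_A(L)=\#\{i\le n:X_i\in A^*,\,Y_i>L\},\qquad\Sigma_A=\sum_{i\le n}Y_i^{-2}1_A(X_i),\qquad\xi_A=Y^{-2}1_A(X).$$

Suppose that $x\in A$ and $\Sigma_A>0$, and write $k_i=k_h(x,X_i)$. For $L\ge0$,

$$r_n(x)-L=\frac{\sum k_iY_i^{-2}(Y_i-L)}{\sum k_iY_i^{-2}}\le\frac{\sum k_iY_i^{-1}1_{\{Y_i>L\}}}{\sum k_iY_i^{-2}}.$$

The Cauchy–Schwarz inequality gives

$$(r_n(x)-L)_+^2\le\frac{\sum k_i1_{\{Y_i>L\}}}{\sum k_iY_i^{-2}}\le C\,\frac{\nu_A(L)}{\Sigma_A}. \tag{11}$$

We split (7) according to whether $\xi_A\le\Sigma_A$. By (11),

$$\mathbb E\big[(r_n(X)-L)_+^2\xi_A;\ \xi_A\le\Sigma_A\big]\le C\,\mathbb E\Big[\nu_A(L)\frac{\xi_A}{\xi_A+\Sigma_A}\Big].$$

We now use a leave-one-out argument of the kind found in [Forster and Warmuth, 2002]. Enlarge $\nu_A(L)$ by also counting the test pair $(X,Y)$. The count becomes symmetric in the $n+1$ pairs and has mean $(n+1)\mathbb P(X\in A^*,Y>L)$. The $n+1$ ratios obtained by making each pair in turn the test pair sum to at most one. By exchangeability, the right side is at most $C\,\mathbb P(X\in A^*,Y>L)$. Summing over the cells,

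$$\sum_A\mathbb E\big[(r_n(X)-L)_+^2\xi_A;\ \xi_A\le\Sigma_A\big]\le C\,\mathbb P(Y>L). \tag{12}$$

For the other part, put $\alpha_A=\mathbb E[Y^a;X\in A]$ and $Q_A=(2\alpha_A/\mu(A))^{1/a}$. Markov's inequality gives $\mathbb P(X\in A,Y\le Q_A)\ge\mu(A)/2$. Let $\Omega_n$ be the event that, for every cell,

$$\#\{i\le n:X_i\in A,\,Y_i\le Q_A\}\ge n\mu(A)/4,\qquad\nu_A(0)\le2n\mu(A^*).$$

Chernoff's bound, applied to observations $2,\dots,n$, gives for large $n$

$$\mathbb P(\Omega_n^c\,|\,X_1,Y_1)\le\varepsilon_n:=Ch^{-d}e^{-cnh^d}. \tag{13}$$

Since $nh^d/\log n\to\infty$, we have $n\varepsilon_n\to0$. On $\Omega_n$, inequality (11) with $L=0$ shows that $r_n^2\le CQ_A^2$ on $A$.

Among $n+1$ nonnegative numbers, at most one exceeds the sum of the others. Exchangeability therefore gives $\mathbb P(\xi_A>\Sigma_A)\le1/n$. Apply Hölder's inequality, first to each expectation and then to the sum over cells:

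$$
\begin{aligned}
\sum_A\mathbb E\big[r_n(X)^2\xi_A;\ \xi_A>\Sigma_A,\ \Omega_n\big]
&\le C\sum_AQ_A^2\,\|\xi_A\|_{b/2}\,n^{2/b-1}\\
&\le C\tau_n\big(\max_A\alpha_A\big)^\gamma\sum_A\alpha_A^{1-2/b}\|\xi_A\|_{b/2}\\
&\le C\tau_n\big(\max_A\alpha_A\big)^\gamma(\mathbb EY^a)^{1-2/b}\,\|1/Y\|_b^2.
\end{aligned}
$$

Since $Y^a$ is integrable and $\max_A\mu(A)\to0$, we have $\max_A\alpha_A\to0$. So the last bound tends to zero. Together with (12), this proves (7). As $\mathbb P(\Omega_n)\to1$, consistency in probability follows.

If $a\ge2$, then $r_n^2\le\sum_iY_i^2$ and (13) give

$$\mathbb E[r_n(X)^2Y^{-2};\Omega_n^c]\le n\varepsilon_n\,\mathbb EY^2\,\mathbb EY^{-2}\to0.$$

Hence (7) holds on the whole space, and $r_n$ is consistent in mean.

*Necessity.* Suppose that $\tau_n$ is unbounded. Use the balls $B(p_j,\delta_j)$ and the formula for $t_j$ from Step 3, but now put $T_j=(2^{-j}h_n^{-d})^{1/a}$. Then $T_j^2/(t_j^2jn)=c_j\tau_n$, so increasing $n_j$ can again be chosen to satisfy (8).

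Since $nh_n^d\to\infty$, we can also arrange that $B(p_j,h_{n_j}/4)$ contains a ball $V_j$ with $\mu(V_j)=1/(jn_j)$. Set $Y=t_j$ on $V_j$, $Y=T_j$ on $B(p_j,2h_{n_j})\setminus V_j$, and $Y=1$ elsewhere. This law has marginal $\mu$ and belongs to $\mathcal P(a,b)$.

With probability tending to one, the first $n_j$ observations meet $B(p_j,h_{n_j}/4)$ and miss $V_j$. Then $r_{n_j}=T_j$ on $V_j$, and (9) shows that $r_n$ diverges.

Finally, let $a<2$. Take $Y\ge1$ independent of $X$, with $\mathbb EY^a<\infty=\mathbb EY^2$, so that $r$ is constant. For large $n$, there is positive probability that $X_1\in B(X,h/2)$ and that all other observations lie outside $B(X,h)$. This event is independent of the responses, and on it $r_n(X)=Y_1$. Hence $\mathbb E\Delta(r_n)=\infty$. ∎

## 5.1 Appendix

### Proof of Lemma 1.

We localize the argument of [Devroye and Wagner, 1980] and [Spiegelman and Sacks, 1980]. Note that $\bar k_n>0$ on the support of $\mu$. Fix a compact set $S$ and write $h=h_n$. For $x\in S$,

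$$c1_{B(x,h/2)}\le k_h(x,\cdot)\le C1_{B(x,h)}.$$

If a Borel set $A\subset S$ has diameter at most $h/2$, then $\bar k_n\ge c\mu(A)$ on $A$, and so $\int_Ad\mu/\bar k_n\le1/c$. The set $S$ is covered by $O(h^{-d})$ such sets, and $S\cap B(z,h)$ by a number of them that is bounded uniformly in $z$ and $h$. Therefore

$$\int_S\frac{d\mu}{\bar k_n}\le Ch^{-d},\qquad\sup_z\int_S\frac{k_h(x,z)}{\bar k_n(x)}\,\mu(dx)\le C.$$

The second bound gives $\|1_S(X)A_nF(X)\|_1\le C\|F\|_1$. So convergence in $L^1$ on $\{X\in S\}$ need only be checked for a dense set of variables $F$. We take $F=v(X)+\zeta$, where $v$ is continuous with compact support, $\zeta$ is bounded and $\mathbb E[\zeta|X]=0$.

For such $F$, the bias $|\mathbb EA_nF(x)-v(x)|$ is at most the modulus of continuity of $v$ at $h$. The variance of $A_nF(x)$ is at most $C/(n\bar k_n(x))$, and its integral over $S$ is $O(1/(nh^d))$. This proves convergence on $\{X\in S\}$. Since $\mu(S)$ can be made arbitrarily close to one, the lemma follows. ∎

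### Proof of Lemma 2.

Let $h=h_n$ be smaller than the radii in (D) and (N), and put $\eta=K_-/(NK_+)\le1$. Among any $DN$ points $x_i$ with $k_h(x_i,z)>0$, some two satisfy

$$k_h(x_i,x_l)\ge\eta\min\{k_h(x_i,z),k_h(x_l,z)\}. \tag{14}$$

Indeed, by (D), $N$ of the points lie in one set of diameter at most $h/2$. Among these, (N) provides a pair with $k_h(x_i,x_l)\ge K_-/(N\max\{\theta(x_i,z),\theta(x_l,z)\})$, which implies (14).

Now fix arbitrary points $x_0,\dots,x_n$ and numbers $f_0,\dots,f_n\ge0$. Write $k_{ij}=k_h(x_i,x_j)$ and $f(I)=\sum_{j\in I}f_j$. For $u>0$ let $I_i(u)=\{j\ne i:k_{ij}\ge u\}$. Define

$$(Wf)_i=\frac{\sum_{j\ne i}k_{ij}f_j}{\sum_{j\ne i}k_{ij}},\qquad f_i^*=\sup_{u:\,I_i(u)\ne\emptyset}\frac{f(I_i(u))}{|I_i(\eta u)|},$$

with $\sup\emptyset=0$. Enlarging the set in the denominator is a device from nonhomogeneous harmonic analysis [Nazarov et al., 1998]. We have

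$$\sum_{j\ne i}k_{ij}f_j=\int_0^\infty f(I_i(u))\,du\le f_i^*\int_0^\infty|I_i(\eta u)|\,du=\frac{f_i^*}\eta\sum_{j\ne i}k_{ij}.$$

Thus $Wf\le f^*/\eta$.

Fix $\lambda>0$ and let $E=\{i:f_i^*>\lambda\}$. For each $i\in E$, choose $u_i$ with $I_i(u_i)\ne\emptyset$ and $f(I_i(u_i))>\lambda|I_i(\eta u_i)|$. Go through $E$ in nondecreasing order of $u_i$. Select $i$ unless it belongs to $I_l(\eta u_l)$ for some previously selected $l$.

Suppose that $l$ is selected before $i$, and that $j\in I_l(u_l)\cap I_i(u_i)$. Then

$$k_{il}=k_{li}<\eta u_l\le\eta\min\{k_{lj},k_{ij}\}.$$

By (14) with $z=x_j$, each $j$ belongs to fewer than $DN$ of the selected sets $I_i(u_i)$. Consequently,

$$|E|\le\sum_{i\text{ selected}}\big(1+|I_i(\eta u_i)|\big)\le\frac2\lambda\sum_{i\text{ selected}}f(I_i(u_i))\le\frac{2DN}\lambda\sum_jf_j.$$

So $W$ is of weak type $(1,1)$ for counting measure, with constant $2DN/\eta$. It is also a contraction on $\ell^\infty$. The Marcinkiewicz interpolation theorem gives $\sum_i(Wf)_i^q\le C\sum_if_i^q$, with $C$ independent of $n$, $h$ and the points.

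Apply this with $x_i=X_i$ and $f_i=|F_i|$, where index $0$ denotes the test pair. Taking expectations and using exchangeability proves the lemma. ∎

### Proof of Lemma 3.

*Suppose that (N) fails.* Use its failure with radius $h/8$ and an integer $N'\ge NK_+/K_-$. We obtain $z$ and $x_1,\dots,x_{N'}\in B(z,h/8)$ with $\theta(x_i,x_j)>N'\theta(x_i,z)$ for all $i\ne j$. Then

$$k_h(x_i,z)\ge\frac{K_-}{\theta(x_i,z)}>\frac{NK_+}{\theta(x_i,x_j)}\ge Nk_h(x_i,x_j).$$

These inequalities persist on small neighborhoods of $z,x_1,\dots,x_N$, which therefore form a star.

*Suppose that (D) fails.* For every integer $m$, some ball of radius $t\le h/2$ cannot be covered by $m$ sets of diameter at most $t/2$. It therefore contains $m$ points whose mutual distances lie in $(t/4,2t]$.

Cover this interval by intervals $[s,1.01s]$ with $s\le2t$. Their number can be bounded by an absolute constant. For large $m$, Ramsey's theorem gives points $u,u',y_1,\dots,y_N$ whose mutual distances all lie in a single interval $[s,1.01s]$, with $s\le h$.

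Let $z$ be the midpoint of $u$ and $u'$. By (2),

$$d_g(z,y_i)^2\le(1.01^2-0.99/4)s^2\le(0.88s)^2.$$

We dilate this configuration along the geodesics from $z$, as in the packing arguments of [Cavallucci and Sambusetti, 2020]. Put $\lambda=s/(1.1h)<1$ and $x_i=\exp_z(\lambda^{-1}\exp_z^{-1}y_i)$. Using (1) for the second inequality,

$$d_g(z,x_i)\le0.968h<h,\qquad d_g(x_i,x_j)\ge\frac s{1.01\lambda}>h\quad(i\ne j).$$

On small neighborhoods of these points, the left side of (6) is positive and its right side is zero. So the neighborhoods form a star.

*Avoiding $S$.* Let $S'$ be the closed $2h$-neighborhood of $S$, which is compact. Cover it by finitely many sets of diameter at most $h/2$, say $m$ of them. On $S'\times S'$ we have $k_h\le C$, and $k_h\ge c$ for pairs at distance at most $h/2$.

Take a star of order $N'>\max\{N,m,C/c\}$. If it met $S$, it would lie in $S'$. Two of its sets $U_i,U_j$, with $i,j\ge1$, would then contain points within $h/2$ of each other, and (6) would give $C>N'c$. Hence the star avoids $S$. Discarding all but $U_0,\dots,U_N$ finishes the proof. ∎

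### Proof of Proposition 4.1.

Write $\epsilon=e^{-s}$. Since $\phi\ge1$, the metric dominates the Euclidean one and is complete. Its curvature is $-\phi_{tt}/\phi$, where $\phi_{tt}=\epsilon^2(t^2+\epsilon^2)^{-3/2}>0$. The Cartan–Hadamard theorem gives infinite injectivity radius.

We have $|\phi_t|\le1$ and

$$0\le\phi_s=\frac\epsilon{\sqrt{t^2+\epsilon^2}}\,(\phi-1)\le\phi.$$

Thus, on any Euclidean unit disc, $\phi$ stays within a factor $e^2$ of its value at the center. On that disc, $g$ is uniformly comparable to a flat metric. Hence every ball of radius $\rho\le1$ has area at most $C\rho^2$, and (D) holds.

To disprove (N), fix $\rho>0$ and $N\ge2$. Put

$$\delta=\min\{\rho/2,1/8\},\qquad z=(s_0,\delta),\qquad x_i=(s_0+i\delta/N,\,0),\quad1\le i\le N.$$

Then $d_g(z,x_i)\le2\delta\le\rho$. The axis $t=0$ is a geodesic with arclength $s$, along which the curvature is $-e^s$. Sturm comparison gives, for $i\ne j$,

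$$\theta(x_i,x_j)\ge\frac{\sinh(e^{s_0/2}\delta/N)}{e^{s_0/2}\delta/N}\longrightarrow\infty\qquad(s_0\to\infty).$$

It remains to bound $\theta(x_i,z)$ independently of $s_0$. Let $(s(u),t(u))$, $0\le u\le\ell$, be the unit-speed geodesic from $x_i$ to $z$. Here $\ell\le2\delta\le1/4$. The geodesic equation gives $|\ddot t|=|\phi\phi_t\dot s^2|\le1$. The average of $\dot t$ is $\delta/\ell\ge1/2$, so $\dot t\ge1/4$ throughout. Also $|s(u)-s_0|\le1$. With $\epsilon_0=e^{-s_0}$, it follows that

$$\int_0^\ell\frac{\phi_{tt}}\phi\,du\le4e^5\int_0^\infty\frac{\epsilon_0^2\,dt}{(t^2+\epsilon_0^2)^{3/2}}=4e^5.$$

Let $J$ solve the Jacobi equation $J''=(\phi_{tt}/\phi)J$, with $J(0)=0$ and $J'(0)=1$. It is convex, so $J(u)\le uJ'(u)$ and $(\log J')'\le\ell\,\phi_{tt}/\phi$. Therefore

$$\theta(x_i,z)=J(\ell)/\ell\le J'(\ell)\le\exp(e^5).$$

For large $s_0$, every pair $i\ne j$ violates the inequality in (N). ∎

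# References

[Aggarwal et al., 2026] Aggarwal, S., Nichols, J., and Turner, K. (2026). Kernel regression using persistence diagrams. arXiv:2611.25295.

[Bae and Polonik, 2026] Bae, E. and Polonik, W. (2026). Kernel smoothing on manifolds. arXiv:2601.16777.

[Besse, 1978] Besse, A. L. (1978). *Manifolds All of Whose Geodesics Are Closed*. Springer.

[Bouhadjera et al., 2019] Bouhadjera, F., Ould Saïd, E., and Remita, M. (2019). Nonparametric relative error estimation of the regression function for censored data. arXiv:1901.09555.

[Cavallucci and Sambusetti, 2020] Cavallucci, N. and Sambusetti, A. (2020). Packing and doubling in metric spaces with curvature bounded above. arXiv:2009.12099.

[Chavel, 2006] Chavel, I. (2006). *Riemannian Geometry: A Modern Introduction*, 2nd ed. Cambridge University Press.

[Collins et al., 2020] Collins, B., Kumari, S., and Pestov, V. G. (2020). Universal consistency of the k-NN rule in metric spaces and Nagata dimension. *ESAIM Probab. Stat.*, 24:914–934.

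[de Myttenaere et al., 2016] de Myttenaere, A., Golden, B., Le Grand, B., and Rossi, F. (2016). Mean absolute percentage error for regression models. *Neurocomputing*, 192:38–48.

[Devroye and Wagner, 1980] Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.*, 8:231–239.

[Forster and Warmuth, 2002] Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.*, 64:76–102.

[Györfi et al., 2026] Györfi, L., Pestov, V. G., Walk, H., and Weiss, R. (2026). On k-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

[Im and Jeon, 2026] Im, C. J. and Jeon, J. M. (2026). Local Fréchet regression with Riemannian predictors. arXiv:2607.24293.

[Jones et al., 2008] Jones, M. C., Park, H., Shin, K.-I., Vines, S. K., and Jeong, S.-O. (2008). Relative error prediction via kernel regression smoothers. *J. Statist. Plann. Inference*, 138:2887–2898.

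[Jost, 2011] Jost, J. (2011). *Riemannian Geometry and Geometric Analysis*, 6th ed. Springer.

[Khardani and Samir, 2020] Khardani, S. and Samir, C. (2020). Relative regression on Riemannian manifolds. Preprint hal-04291438.

[Nazarov et al., 1998] Nazarov, F., Treil, S., and Volberg, A. (1998). Weak type estimates and Cotlar inequalities for Calderón–Zygmund operators on nonhomogeneous spaces. *Int. Math. Res. Not.*, 1998(9):463–487.

[Park and Stefanski, 1998] Park, H. and Stefanski, L. A. (1998). Relative-error prediction. *Statist. Probab. Lett.*, 40:227–236.

[Pelletier, 2005] Pelletier, B. (2005). Kernel density estimation on Riemannian manifolds. *Statist. Probab. Lett.*, 73:297–304.

[Pelletier, 2006] Pelletier, B. (2006). Non-parametric regression estimation on closed Riemannian manifolds. *J. Nonparametr. Stat.*, 18:57–67.

[Spiegelman and Sacks, 1980] Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression. *Ann. Statist.*, 8:240–246.

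[Stone, 1977] Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.*, 5:595–620.
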